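# An Average-Case Rule of Signs for the Homology of Constrained Signomials

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the region of a convex set on which a signomial is negative. Suppose that the exponents of the $k$ negative terms span an affine space of dimension $d$, and that the logarithms of their absolute coefficients are independent, with unimodal densities bounded by $\phi\ge1$. We prove that the expected sum of the Betti numbers of the region is $O_d((k^2\phi\log 2k\phi)^{d+1})$, whatever the convex set, the real exponents, the number of variables and the positive terms. Without randomness no bound in terms of $k$ exists, even for $k=2$. We also construct a hierarchy of complexes from conditional AM/GM certificates. For fixed $d$, it gives the integer homology of the region with probability $1-\delta$ at a level polynomial in $k$, $\phi$ and $1/\delta$. The proof changes variables to the weights of the AM/GM inequality, replaces the entropy by piecewise linear functions, and counts critical points at every scale.

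## 1 Introduction

Collecting terms by sign, write a signomial as
$$f(x)=P(x)-Q(x),\qquad Q(x)=\sum_{j=1}^k\exp(\theta_j+b_j^\top x),$$
where $P$ is a posynomial and $b_j\in\mathbb R^n$. Given a convex set $C\subseteq\mathbb R^n$, the *negative region* is
$$\Omega=\{x\in C: f(x)<0\}.$$
A certificate of constrained nonnegativity proves that $\Omega$ is empty. When $f<0$ is a constraint of a signomial program, one also wants to know how many pieces $\Omega$ has and what shape they take.

In one variable, Descartes' rule of signs shows that $\Omega$ has at most $k$ components. If $k=1$, then $\Omega$ is convex in any dimension. In both cases the positive terms and the sizes of the exponents are irrelevant. We show that this remains true on average for every $k$, every $n$ and every convex set.

## 2 Outline and Contribution

Sections 5 and 6 build a hierarchy of simplicial complexes from certificates with one negative term. It computes the homology of $\Omega$ at a finite level for every $f$, provided that $C$ is definable by polynomials and exponentials (Theorem 1).

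The main contribution is Theorem 2, stated in Section 7 and proved in Section 8. For an arbitrary convex set and random negative coefficients as in the abstract, it bounds both the expected Betti numbers and the required level in terms of $k$, $d$ and $\phi$ alone. It has two consequences.

- In fixed dimension, the zero set of a signomial with independent centered Gaussian coefficients has expected Betti numbers polynomial in the number of terms.
- For fixed $d$, rational exponents and an effectively given $C$, the homology of $\Omega$ can be computed correctly with probability $1-\delta$ over the coefficients. The time is polynomial in $\phi$, $1/\delta$ and the input length, with exponents written in binary.

## 3 Background

Chandrasekaran and Shah [8] introduced AM/GM exponential (AGE) certificates and their sums (SAGE). Murray, Chandrasekaran and Wierman [17], and independently Wang, Jaini, Yu and Poupart [21], extended them to convex sets. The latter authors proved that the multiplier hierarchy is complete for compact sets and rational exponents. Dressler and Murray [11] removed rationality. These results concern the emptiness of $\Omega$. Our starting point is to ask whether the certificates of [21] also determine its topology.

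Feliu and Telek [13] and Telek [19] give conditions on the signed support that force few negative components. A recent sign rule of Bihan [4] concerns systems of equations. For general supports, fewnomial theory [16] bounds Betti numbers independently of the exponents. The bound of Bihan and Sottile [5] for a hypersurface with $l$ terms is $2^{O(l^2)}$ in fixed dimension.

Bürgisser, Ergür and Tonelli-Cueto [7] obtain a polynomial bound on the expected number of zeros of $n$ independent Gaussian fewnomials. This does not apply to the critical point equations of a single function, which share their coefficients. We know of no earlier polynomial bound for the expected Betti numbers. On the algorithmic side, the homology algorithm of Bürgisser, Cucker and Lairez [6] has a cost bound polynomial in the degree, rather than in its logarithm.

We use several known ideas: the condensation of a posynomial to a monomial [1], the recovery of homology from two nested complexes [9], the dualities of Toland [20] and Dowker [10], and the grouping of cells by their minimizers from [2]. The bounded-density model follows smoothed analysis [3]. The new ingredients are a count of critical points that is uniform over convex sets, and its summation over scales.

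## 4 Notations

Throughout, $C$ is nonempty, $P\ne0$ and $k\ge1$. Let $d\le\min(n,k-1)$ be the dimension of the affine hull of $b_1,\dots,b_k$. Put
$$w_j(x)=\exp(\theta_j+b_j^\top x),\qquad \Omega_t=\{x\in C:P(x)<e^tQ(x)\},$$
so that $\Omega=\Omega_0$.

We write $H_*$ for singular homology over $\mathbb Z$, and $\beta$ for the sum of the Betti numbers over any fixed field. A density is *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. The symbol $c_d$ denotes positive constants depending only on $d$.

A set is *definable* if it is definable with parameters in the real exponential field, which is o-minimal [22]. Polyhedra, spectrahedra and sets given by posynomial constraints are examples.

We use twice the standard fact that $m$ closed halfspaces in an $r$-dimensional affine space have at most $(m+1)^r$ membership patterns.

## 5 Constrained-AGE Complex

For a probability vector $q\in\mathbb R^k$, define the monomial
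$$M_q(x)=\prod_{j:\,q_j>0}\big(w_j(x)/q_j\big)^{q_j}.$$
The AM/GM inequality gives $M_q\le Q$.

**Definition 1** For a positive integer $p$, a *$p$-net* is a finite set $\mathcal N$ of probability vectors such that $\max_{q\in\mathcal N}M_q\ge e^{-k/p}Q$ on $\mathbb R^n$.

**Lemma 1** *There is a $p$-net with at most $k(kp)^d$ elements.*

**Proof:** Given $x$, let $w_r(x)$ be a largest term. Put $y_j=pw_j(x)/w_r(x)$, $\alpha_j=\lfloor y_j\rfloor$ and $q=\alpha/\|\alpha\|_1$. Then $\|\alpha\|_1\ge p$ and $\|y\|_1\le\|\alpha\|_1+k-1$. Whenever $q_j>0$,
$$\frac{w_j(x)}{q_j}\ge Q(x)\frac{\|\alpha\|_1}{\|y\|_1}\ge\frac{Q(x)}{1+(k-1)/p}.$$
So these vectors $q$ form a $p$-net. For fixed $r$, the vector $\alpha$ is determined by the $(k-1)p$ conditions $w_j\ge(i/p)w_r$. These are halfspaces whose normals span a space of dimension $d$, so they have at most $(kp)^d$ patterns. ∎

**Definition 2** Given a $p$-net $\mathcal N$ and $t\in\mathbb R$, let $U_q(t)=\{x\in C:P(x)<e^tM_q(x)\}$. The complex $K_p(t)$ consists of the nonempty subsets $F\subseteq\mathcal N$ with $\bigcap_{q\in F}U_q(t)\neq\emptyset$.

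The functions $\log(P/M_q)$ are convex. By the theorem of the alternative [18, Theorem 21.1], $F\notin K_p(t)$ if and only if
$$P-e^t\prod_{q\in F}M_q^{\lambda_q}\ge0\quad\text{on }C$$
for some probability vector $\lambda$. This signomial has one negative term. Thus a face is absent exactly when a conditional AGE certificate excludes it.

The sets $U_q(t)$ are convex and relatively open in $C$, and
$$\Omega_{t-k/p}\subseteq\bigcup_{q\in\mathcal N}U_q(t)\subseteq\Omega_t.\tag{1}$$
The nerve theorem identifies the homology of this union with $H_*(K_p(t))$. The identification commutes with the inclusions obtained by increasing $t$ [9].

## 6 Hierarchy of Complexes

A single complex may have spurious cycles, so we keep the classes that survive in a larger one.

**Definition 3** With $\varepsilon=2k/p$, the *homology at level $p$* is
$$H^{(p)}=\operatorname{im}\big(H_*(K_p(-2\varepsilon))\to H_*(K_p(0))\big).$$

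**Definition 4** An increasing family of spaces $(\Omega_t)$ is *$\varepsilon$-stable* if

1. $H_*(\Omega_{-3\varepsilon})\to H_*(\Omega_0)$ is surjective, and
2. every class of $H_*(\Omega_{-2\varepsilon})$ that vanishes in $\Omega_0$ already vanishes in $\Omega_{-\varepsilon}$.

**Lemma 2** *If $(\Omega_t)$ is $\varepsilon$-stable with $\varepsilon=2k/p$, then $H^{(p)}\cong H_*(\Omega)$ for every $p$-net. This remains true if each $K_p(t)$ in Definition 3 is replaced by any complex between $K_p(t-\varepsilon/2)$ and $K_p(t)$.*

**Proof:** Call the two complexes $K^-\subseteq K^+$. By (1), the maps induced by inclusions factor as
$$H_*(\Omega_{-3\varepsilon})\to H_*(K^-)\to H_*(\Omega_{-2\varepsilon})\to H_*(\Omega_{-\varepsilon})\to H_*(K^+)\to H_*(\Omega_0).$$
Restrict the last map to the image of $H_*(K^-)$. The restriction is surjective by condition 1 and injective by condition 2. ∎

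**Theorem 1** *If $C$ is convex and definable, then for every $f$ we have $H^{(p)}\cong H_*(\Omega)$ for all sufficiently large $p$.*

**Proof:** The function $g=\log(P/Q)$ is continuous and definable on $C$. By definable triviality [12, Chapter 9], it is a trivial fibration over some interval $(t_0,0)$. Compressing this interval shows that $\Omega_t\subseteq\Omega_0$ is a homotopy equivalence for $t_0<t<0$. Lemma 2 applies once $3\varepsilon<|t_0|$. ∎

This argument gives no bound on the level or on the size of the homology. The next theorem gives both.

## 7 A Rule of Signs

**Theorem 2** *Let $C\subseteq\mathbb R^n$ be any nonempty convex set, let $P$ be any nonzero posynomial, and let $b_1,\dots,b_k\in\mathbb R^n$ have an affine hull of dimension $d$. Let $\theta_1,\dots,\theta_k$ be independent, with unimodal densities bounded by $\phi\ge1$. Then:*

*(a) The negative region satisfies*
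$$\mathbb E\,\beta(\Omega)\le c_d\big(k^2\phi\log(2k\phi)\big)^{d+1}.$$

*(b) For each integer $p\ge6k$, with probability at least*
$$1-c_d\,(k^2\phi)^{d+2}\,\frac{(\log p)^{d+1}}{p},$$
*the family $(\Omega_t)$ is $(2k/p)$-stable, and hence $H^{(p)}\cong H_*(\Omega)$.*

For example, one may take any signomial and multiply each negative coefficient by an independent factor whose logarithm is uniform on $[0,1/\phi]$. The following three statements are proved in the appendix.

**Corollary 1** *Let $f(x)=\sum_{j=1}^l\gamma_j\exp(a_j^\top x)$, with distinct $a_j\in\mathbb R^n$ and independent centered Gaussian $\gamma_j$ of arbitrary positive variances. Then*
$$\mathbb E\,\beta(\{x\in\mathbb R^n:f(x)=0\})\le c_n\big(l^2\log 2l\big)^{n+1}.$$

For integer exponents, this zero set is homeomorphic to that of a sparse polynomial in the positive orthant.

**Corollary 2** *Fix $d$. In the setting of Theorem 2, let all exponents be rational. Let $C$ be a rational polyhedron, or a convex body given by a weak separation oracle with known inner and outer balls. Assume that the logarithms of the absolute coefficients can be read to any precision, their integer parts counting toward the input length.*

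*There is a deterministic algorithm that runs in time polynomial in the input length, $\phi$ and $1/\delta$, and outputs $H_*(\Omega)$ with probability at least $1-\delta$ over $\theta$.*

Randomness is necessary in Theorem 2(a), and the exponent of $k$ must grow linearly with $d$.

**Proposition 1** *(a) For every $m$, there is a convex polygon on which the negative region of $1-e^{x_1}-e^{x_2}$ has at least $m$ components.*

*(b) For $d\ge2$ and $k\ge d+2$, there is an instance of Theorem 2 with $C=\mathbb R^d$ and $\phi=1$ in which $\beta(\Omega)\ge c_dk^{\lceil d/2\rceil}$ almost surely.*

## 8 Proof of the Rule of Signs

We first work over a polytope and move the problem to the cube of AM/GM weights. There we approximate the defining function by functions whose homology is controlled by finitely many critical points. The expected number of critical points grows only polylogarithmically with the accuracy, so their contributions can be summed over all accuracies. Finally, we exhaust the convex set by polytopes.

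### 8.1 Variable Change

We need two elementary facts.

**Lemma 3** *(a) Let $A$ and $B$ be subsets of Euclidean spaces, and let $R\subseteq A\times B$ be relatively open with convex fibers over $A$. Then the projection of $R$ onto its image in $A$ is a homotopy equivalence.*

*(b) If $Z$ is convex and $O$ is open, then $O\cap\operatorname{relint}Z\subseteq O\cap Z$ induces an isomorphism in homology.*

**Proof:** (a) By openness, there are constant local sections. A partition of unity combines them into a continuous section, and $R$ retracts onto it along segments in the fibers.

(b) A small contraction toward a point of $\operatorname{relint}Z$ moves any compact subset of $O\cap Z$ into $\operatorname{relint}Z$ without leaving $O$. It also preserves $\operatorname{relint}Z$. Apply this to cycles and to the chains they bound. ∎

For $z=(x,s)\in\mathbb R^{n+1}$, let $u_j(z)=b_j^\top x+s$. The image $W\subseteq\mathbb R^k$ of the linear map $u$ has dimension $d+1$. Define the open sets
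$$O_t=\Big\{z:\sum_j\exp(u_j(z)+\theta_j)>e^{-t}\Big\}.$$

Until Section 8.5, fix a nonempty polytope $Y\subset\mathbb R^{n+1}$. For $q\in[0,1]^k$, put
$$\sigma(q)=\max_{z\in Y}q^\top u(z),\qquad G(q)=\sigma(q)+\theta^\top q+\sum_jh(q_j),$$
where $h(r)=r-r\log r$. Let $D_v=\{q\in[0,1]^k:G(q)>v\}$.

**Lemma 4** *For $0<v\le1$, the spaces $O_{-\log v}\cap Y$ and $D_v$ are homotopy equivalent. The induced isomorphisms in homology commute with inclusions as $v$ varies.*

**Proof:** Consider
$$R_v=\Big\{(z,q)\in Y\times[0,1]^k:\ q^\top(u(z)+\theta)+\sum_jh(q_j)>v\Big\}.$$
The defining function is affine in $z$ and concave in $q$, so Lemma 3(a) applies to both projections. The image of the second is $D_v$.

The maximum of $ry+h(r)$ over $r\in[0,1]$ equals $e^y$ for $y\le0$, and exceeds $1$ for $y>0$. Since $v\le1$, the image of the first projection is $O_{-\log v}\cap Y$. Both projections commute with inclusions. ∎

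### 8.2 Homology to Critical Points

Fix an integer $N\ge1$ and put $L=1+\log N$. Let $\hat h$ be the piecewise linear interpolant of $h$ at the points $i/N$. Its slope on the $i$th interval is $-\kappa_i$, where $\kappa_i$ is the mean of $\log r$ on that interval. Thus
$$-L=\kappa_1<\kappa_2<\dots<\kappa_N<0.$$
Set $\kappa_0=-\infty$ and $\kappa_{N+1}=+\infty$. We have $0\le h-\hat h\le1/(eN)$. Indeed, the difference is $-r\log(Nr)$ on the first interval, and $|h''|\le N$ on the others.

For $\eta>0$, define
$$\sigma_\eta(q)=\eta\log\sum_{z\text{ vertex of }Y}\exp\big(q^\top u(z)/\eta\big)+\frac\eta2\|q\|_2^2.$$
This function is smooth with positive definite Hessian, and
$$\nabla\sigma_\eta(q)-\eta q\in W.\tag{2}$$
Put $\hat G(q)=\sigma_\eta(q)+\theta^\top q+\sum_j\hat h(q_j)$. For all small $\eta$, independently of $\theta$,
$$|\hat G-G|\le k/N\quad\text{on }[0,1]^k.\tag{3}$$

The grid divides $[0,1]^k$ into closed cubical *cells* of all dimensions. On each cell, $\hat G$ is smooth and strictly convex.

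**Definition 5** A point $q\in[0,1]^k$ is *critical* if for every $j$,
$$\begin{cases}\partial_j\sigma_\eta(q)+\theta_j=\kappa_i&\text{when }(i-1)/N<q_j<i/N,\\[2pt] \kappa_i\le\partial_j\sigma_\eta(q)+\theta_j\le\kappa_{i+1}&\text{when }q_j=i/N.\end{cases}$$

**Lemma 5** *Let $v<v'\le\infty$, and let $\nu$ be the number of critical points with $\hat G(q)\in(v,v']$. Then the pair $(\{\hat G>v\},\{\hat G>v'\})$ has total Betti number at most $\nu$. If $\nu=0$, its integer homology vanishes.*

**Proof:** Let $T_v$ be the union of the cells on which $\hat G>v$ everywhere. We first show that $T_v\subseteq\{\hat G>v\}$ induces an isomorphism in homology.

Suppose that $v$ is not the minimum of $\hat G$ on any cell. Then each cell outside $T_v$ has a relative interior point with $\hat G<v$. By convexity, radial projection from that point retracts the part of the cell where $\hat G>v$ onto the corresponding part of its boundary. Doing this in order of decreasing dimension gives a deformation retraction onto $T_v$. For the finitely many other $v$, take the increasing union over levels decreasing to $v$.

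Now group the cells according to their unique minimizer. Let $q$ be such a minimizer, and let $\square$ be the cell with $q$ in its relative interior. The equalities of Definition 5 hold at $q$.

Any cell containing $q$ arises from $\square$ by extending some of the fixed coordinates to an adjacent interval. It has minimizer $q$ exactly when the one-sided derivative of $\hat G$ is nonnegative in each chosen direction. At $q_j=i/N$, these derivatives are
$$\partial_j\sigma_\eta(q)+\theta_j-\kappa_{i+1}\quad\text{and}\quad\kappa_i-\partial_j\sigma_\eta(q)-\theta_j.$$
Their sum is negative, so at most one direction qualifies for each $j$. If $r$ directions qualify in total, the group consists of the $2^r$ cells obtained by choosing a subset of them. If $r=0$, then $q$ is critical.

A face of a cell has either the same minimizer or a strictly larger minimum. Hence $T_v$ is built from $T_{v'}$, through subcomplexes, by adding groups in order of decreasing minimum. For $r\ge1$, the relative chain complex of a group is a shifted tensor product of $r$ copies of $\mathbb Z\xrightarrow{\pm1}\mathbb Z$, so it is acyclic. For $r=0$, one cell is added. The lemma follows. ∎

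### 8.3 Expected Number of Critical Points

The grid has more than $N^k$ cells. The next bound is polylogarithmic in $N$ and does not depend on $Y$.

**Lemma 6** *Let the $\theta_j$ be independent with unimodal densities $\rho_j\le\phi$, where $\phi\ge1$. For all sufficiently small $\eta$, the expected number of critical points is at most*
$$B(N)=8\,(7k^2\phi L)^{d+1}.$$

**Proof:** We treat the two kinds of conditions in Definition 5 separately, and then combine them.

*Equalities.* Put $\rho_j^*(y)=\max_{1\le i\le N}\rho_j(\kappa_i-y)$. Maximizing a unimodal density over a sliding window of length $L$ inserts a plateau of length $L$ and height at most $\phi$. Therefore
$$\int\rho_j^*\le1+\phi L\le2\phi L.\tag{4}$$

*Inequalities.* For $0\le i\le N$, put
$$\pi_{ji}(y)=\mathbb P(\kappa_i\le y+\theta_j\le\kappa_{i+1}).$$
These functions are $\phi$-Lipschitz, and $\sum_i\pi_{ji}=1$. The density $\rho_j$ has total variation at most $2\phi$. So for $0<i<N$, the total variation of $\pi_{ji}$ is
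$$\int|\rho_j(\kappa_i-y)-\rho_j(\kappa_{i+1}-y)|\,dy\le2\phi(\kappa_{i+1}-\kappa_i).$$
For $i=0$ and $i=N$ it is $1$. The variations therefore sum to at most $4\phi L$.

For each $j$, we can thus cut $\mathbb R$ at no more than $4k\phi L$ points into half-open intervals, called *bins*, on each of which the variations sum to at most $1/k$. For every bin $I$ and small $\eta$,
$$\sum_{i=0}^N\ \sup_{\operatorname{dist}(y,I)\le\eta}\pi_{ji}(y)\le1+\frac1k+(N+1)\phi\eta\le1+\frac2k.\tag{5}$$

*Combination.* Fix the set $J$ of coordinates that are off the grid, and fix the values $q_j=i_j/N$ for $j\notin J$. The map $q_J\mapsto y=\nabla_J\sigma_\eta(q)$ is a diffeomorphism onto its image. Write $q(y)$ for the point corresponding to $y$.

Consider the open cell in which $q_j$ lies in the $i_j$th interval for each $j\in J$. The equalities of Definition 5 say that $y_j=\kappa_{i_j}-\theta_j$. They determine $q$ from $\theta_J$ alone. By independence, this cell contains a critical point with probability
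$$\int\prod_{j\in J}\rho_j(\kappa_{i_j}-y_j)\prod_{j\notin J}\pi_{j,i_j}\big(\partial_j\sigma_\eta(q(y))\big)\,dy,$$
where the integral is over the image of the cell. For $J=\emptyset$, integration means evaluation at a single point.

The images of these cells are disjoint. Summing first over $(i_j)_{j\in J}$ and then over $(i_j)_{j\notin J}$, we bound the expected number of critical points of type $J$ by
$$\int_{\mathbb R^J}\prod_{j\in J}\rho_j^*(y_j)\sum_{(i_j)_{j\notin J}}\ \prod_{j\notin J}\pi_{j,i_j}\big(\partial_j\sigma_\eta(q(y))\big)\,dy.\tag{6}$$
Here $q(y)$ also depends on the summation indices, and terms for which it is undefined are omitted.

By (2), each term comes with a vector $\bar u=\nabla\sigma_\eta(q)-\eta q\in W$. Sort the terms according to the product of bins $\mathcal I$ that contains $\bar u_{J^c}$. By (5), the terms with a given $\mathcal I$ sum to at most $(1+2/k)^k\le e^2$. Such terms occur only if $y$ is within sup-distance $\eta$ of the convex set
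$$E_{\mathcal I}=\{\bar u_J:\ \bar u\in W,\ \bar u_{J^c}\in\mathcal I\}.$$
A convex set differs from its closure by a null set. By dominated convergence, the upper limit of (6) as $\eta\to0$ is at most
$$e^2\int_{\mathbb R^J}\#\{\mathcal I:y\in E_{\mathcal I}\}\prod_{j\in J}\rho_j^*(y_j)\,dy.$$

If the projection $W\to\mathbb R^J$ is not surjective, the integrand vanishes almost everywhere. Otherwise $|J|\le d+1$, and the fibers have dimension $d+1-|J|$. The bins are determined by at most $4k^2\phi L$ halfspaces, so a fiber meets at most $(5k^2\phi L)^{d+1-|J|}$ products of bins.

Using (4) and summing over $J$, the upper limit of the expected count is at most
$$e^2\sum_{r=0}^{d+1}(2k\phi L)^r(5k^2\phi L)^{d+1-r}\le e^2(7k^2\phi L)^{d+1}.$$
Since $e^2<8$, the lemma follows. ∎

### 8.4 Summation over Scales

**Lemma 7** *The bounds of Theorem 2 on the expected total Betti number and on the probability of stability hold for the family $(O_t\cap Y)$, uniformly in the polytope $Y$.*

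**Proof:** These sets form a definable family in $\theta$, so the quantities in question are measurable by definable triviality.

*A random level.* Put $\tau=1/(k\phi)$ and
$$\tilde\rho_j(y)=\sup_{1\le\xi\le1+\tau}\rho_j(y+\xi).$$
This function is unimodal and at most $\phi$, and its integral lies in $[1,1+1/k]$. Moreover, $\prod_j\rho_j(\theta_j)\le\prod_j\tilde\rho_j(\theta_j-\xi)$ for every $\xi\in[1,1+\tau]$.

Let the $\tilde\theta_j$ have the normalized densities $\tilde\rho_j$, let $\xi$ be uniform on $[1,1+\tau]$, and take all of them independent. Averaging the last inequality shows that the law of $\theta$ is at most $e$ times the law of $\tilde\theta+\xi\mathbf 1$. At the cost of a factor $e$, we may assume $\theta=\tilde\theta+\xi\mathbf 1$.

Define $G$ and its superlevel sets using $\tilde\theta$, and put $v=e^{-\xi}$. By Lemma 4, $O_t\cap Y$ corresponds to $D_{ve^{-t}}$ for $-1\le t\le0$. The level $v$ is independent of $G$, lies in $[1/8,1/e]$, and has density at most $8k\phi$.

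*The scales.* Fix $N_0$, and put $N_i=2^iN_0$ and $\delta_i=k/N_i$. Let $G_i$ be the function $\hat G$ for $N_i$, with $\eta$ small enough for (3) and Lemma 6. Let $\nu_i$ count its critical points with value in $(v,v+33\delta_i]$. By independence of $v$,
$$\mathbb E\,\nu_i\le33\delta_i\cdot8k\phi\cdot B(N_i)=264\,k^2\phi\,\frac{B(N_i)}{N_i}.\tag{7}$$

Set $A_i=\{G_i>v+3\delta_i\}$. By (3),
$$D_{v+4\delta_i}\subseteq A_i\subseteq D_{v+2\delta_i}.$$
Hence the relatively open sets $A_i$ increase to $D_v$, and
$$\{G_{i+1}>v+9\delta_{i+1}\}\subseteq A_i\subseteq A_{i+1}\subseteq\{G_i>v\}.\tag{8}$$

*Part (a).* Apply Lemma 5 to the first and third sets in (8). Their inclusion factors through $A_i$, so
$$\beta(A_{i+1})\le\beta(A_i)+\nu_{i+1}.$$
Homology commutes with increasing open unions, and therefore
$$\beta(D_v)\le\beta(A_0)+\sum_{i\ge1}\nu_i.$$
Lemma 5 with $v'=\infty$ and Lemma 6 give $\mathbb E\,\beta(A_0)\le B(N_0)$. Taking $N_0=\lceil k^2\phi\rceil$ and using (7),
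$$\mathbb E\,\beta(D_v)\le264\sum_{i\ge0}2^{-i}B(N_i)\le c_d\big(k^2\phi\log(2k\phi)\big)^{d+1}.$$

*Part (b).* Let $\varepsilon=2k/p\le1/3$ and take $N_0=8p$, so that $\delta_0=\varepsilon/16$. By (7), the probability that some $\nu_i$ is nonzero is at most
$$c_d(k^2\phi)^{d+2}(\log p)^{d+1}/p.$$
Assume that all $\nu_i$ vanish. By Lemma 5, the first and third sets in (8) show that $H_*(A_i)\to H_*(A_{i+1})$ is surjective. The second and fourth show that it is injective. Passing to the union and applying Lemma 5 once more,
$$H_*(\{G_0>v'\})\to H_*(D_v)\ \text{ is an isomorphism for }\ v+3\delta_0\le v'\le v+33\delta_0.\tag{9}$$

Consecutive numbers among $v,ve^{\varepsilon},ve^{2\varepsilon},ve^{3\varepsilon}$ differ by at least $v\varepsilon\ge2\delta_0$. Also $ve^{3\varepsilon}-v\le2\varepsilon=32\delta_0$. So (9) applies to both superlevel sets of $G_0$ in
$$\{G_0>ve^{3\varepsilon}+\delta_0\}\subseteq D_{ve^{3\varepsilon}},\qquad D_{ve^{2\varepsilon}}\subseteq\{G_0>ve^{\varepsilon}+\delta_0\}\subseteq D_{ve^{\varepsilon}}.$$
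The first inclusion gives condition 1 of Definition 4, and the second pair gives condition 2. ∎

### 8.5 Polytopes to Convex Sets

**Proof of Theorem 2** Since $\log P$ is convex, so is the set
$$Z=\{(x,s):x\in C,\ s\le-\log P(x)\}.$$
Raising $s$ to $-\log P(x)$ shows that the projection $O_t\cap Z\to\Omega_t$ is a homotopy equivalence.

Choose polytopes $Y_1\subseteq Y_2\subseteq\cdots$ in $\operatorname{relint}Z$ such that every compact subset of $\operatorname{relint}Z$ lies in one of them. They do not depend on $\theta$. By Lemma 3(b), compatibly in $t$ and with any coefficients,
$$H_*(\Omega_t)=\varinjlim_r H_*(O_t\cap Y_r).$$

Thus $\beta(\Omega)$ is the supremum over $r$ of the infimum over $r'\ge r$ of the ranks of the maps in this system. It is measurable and at most $\liminf_r\beta(O_0\cap Y_r)$. Lemma 7 and Fatou's lemma give (a).

Every class, and every vanishing of a class, already occurs in some $Y_r$. So if $(O_t\cap Y_r)$ is $\varepsilon$-stable for infinitely many $r$, then $(\Omega_t)$ is $\varepsilon$-stable. Failure for $(\Omega_t)$ therefore forces failure for all large $r$. Lemma 7, Fatou's lemma and Lemma 2 give (b). ∎

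### 8.6 Discussion

The constraints and the positive terms enter only through the convex set $Z$. This is why they do not appear in the bounds. The exponents enter only through $\dim W=d+1$, which removes any dependence on degree or rationality.

The result has three limits. The algorithm does not certify that its answer is correct for a given coefficient vector. The optimal exponent of $k$ is only located between $\lceil d/2\rceil$ and $2d+2$. Finally, Corollary 1 is a bound in expectation, and does not settle whether a polynomial bound holds for all coefficients.

## Appendix

**Proof of Corollary 1** The signs of the $\gamma_j$ are independent of their absolute values. The density of $\log|\gamma_j|$ is a translate of $\sqrt{2/\pi}\exp(y-e^{2y}/2)$, which is unimodal and less than $1$.

Condition on the signs. If they all agree, the zero set $V$ is empty. Otherwise, condition also on the positive coefficients and apply Theorem 2(a) with $C=\mathbb R^n$ and $\phi=1$. This bounds $\mathbb E\,\beta(\{f<0\})$, and the same bound holds for $\{f>0\}$.

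By Sard's theorem, $\gamma_1$ is almost surely a regular value of $-\sum_{j>1}\gamma_j\exp((a_j-a_1)^\top x)$. Then $\{f\le0\}$ and $\{f\ge0\}$ are manifolds with common boundary $V$, each homotopy equivalent to its interior. Their union is contractible, so the Mayer–Vietoris sequence gives
$$\beta(V)\le\beta(\{f<0\})+\beta(\{f>0\}).\qquad∎$$

**Proof of Corollary 2** We first note that $H_i(\Omega)=0$ for $i>d$. The linear map $x\mapsto((b_j-b_1)^\top x)_j$ has rank $d$. On each of its fibers $Q$ is a monomial, so the negative region is convex there. By Lemma 3, $\Omega$ has the homology of an open subset of an affine space of dimension at most $d$.

Choose $p$, polynomial in $k$, $\phi$ and $1/\delta$, so that the failure probability in Theorem 2(b) is at most $\delta$. Put $\varepsilon=2k/p$. In Lemma 1, round the offsets of the halfspaces to rationals within $1/(2p)$. This loses at most a factor $e^{1/p}$, so the result is still a $p$-net. Its polynomially many patterns are enumerated by linear programming.

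For each $F\subseteq\mathcal N$ with $|F|\le d+2$, consider
$$\mu(F)=\inf_{x\in C}\max_{q\in F}\log\big(P(x)/M_q(x)\big).$$
For $t\in\{-2\varepsilon,0\}$, we need a test that accepts if $\mu(F)<t-\varepsilon/2$ and rejects if $\mu(F)\ge t$. The objective is convex, can be evaluated in polynomial time, and has a Lipschitz constant of polynomial bit length. For a convex body, the ellipsoid method gives such a test in polynomial time [14, Chapter 4].

A polyhedron reduces to this case. Suppose that $x\in C$ has objective value below $t-\varepsilon/2$. Require each term of each $P/M_q$ to be at most $e^\zeta$ times the larger of $\zeta$ and its value at $x$. Here $\zeta$ is a small constant times $\varepsilon$ divided by the number of terms of $P$. After taking logarithms and rounding, these requirements and $C$ define a rational polyhedron of polynomial size that contains $x$. It has a point of polynomial bit length, where the objective is below $t-\varepsilon/4$. So it suffices to minimize over the intersection of $C$ with a box of polynomial bit length, within its affine hull.

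Keep $F$ if all its nonempty subsets are accepted. This gives the $(d+1)$-skeleton of a complex between $K_p(t-\varepsilon/2)$ and $K_p(t)$. Compute the image in integer homology in degrees at most $d$, using Smith and Hermite normal forms [15]. By Lemma 2, the output is $H_*(\Omega)$ whenever $(\Omega_t)$ is $\varepsilon$-stable. ∎

**Proof of Proposition 1** (a) Assume $m\ge3$. Take $m$ points on the boundary of the strictly convex set $S=\{e^{x_1}+e^{x_2}\le1\}$, and translate their convex hull slightly in the direction $(1,1)$. The vertices leave $S$, while the midpoints of the edges stay in $S$. The convex hull of these midpoints lies in $S$ and separates the vertices from one another.

(b) Let $(\bar b_j,g_j)\in\mathbb R^{d}\times\mathbb R$ be $k$ points on the moment curve. Their convex hull has at least $c_dk^{\lceil d/2\rceil}$ facets, none of them vertical. After changing the sign of the last coordinate if necessary, at least half are upper facets.

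Put $T(x)=\max_j(\bar b_j^\top x+g_j)$. Each upper facet gives a distinct point $x_i$ at which the maximum is attained by $d+1$ affinely independent $\bar b_j$. Let $a_i$ be their barycenter. For some $c>0$ and all $i$ and $x$,
$$T(x)-T(x_i)-a_i^\top(x-x_i)\ge c\|x-x_i\|_2.$$
Choose disjoint closed balls of radius $r$ around the $x_i$, and let
$$\ell_i(x)=T(x_i)+a_i^\top(x-x_i)+cr/2.$$
On every boundary sphere $T-\max_i\ell_i\ge cr/2$, while $\ell_i(x_i)-T(x_i)=cr/2$.

Take $P=\sum_i\exp(R\ell_i)$ and $b_j=R\bar b_j$, and let $\theta_j$ be uniform on $[Rg_j,Rg_j+1]$. For large $R$ and all such $\theta$, the spheres lie in $\Omega$ and their centers do not. Winding numbers about the centers show that the spheres are linearly independent in degree $d-1$ homology. ∎
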